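# How Far Must Payoffs Travel? The Price of Locality in Collaborative Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the collaborative bandit model of Wu, Wang, Gu and Wang, the payoffs of $N$ users are mixtures of their neighbors' $d$-dimensional preferences, weighted by a known influence matrix. Their CoLin algorithm propagates each observation through the entire graph. They suggest confining this sharing to connected users, and leave open what that would cost.

In this paper, we determine the cost when each recommendation may depend only on feedback from one ball of radius $r\ge1$ that contains the user. We assume Gaussian noise and a sequence of $T$ users and arm sets fixed in advance. Let $s=\lceil r/2\rceil$. For fixed $r$ and $d\ge2$, the largest minimax regret over influence matrices of rank at most $k$ is
$$\tilde\Theta\Big(\min\Big\{T,\ d\sqrt{T\min\{N,\,k^{1+1/s}\}}\Big\}\Big).$$
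On every influence matrix, locality multiplies the minimax regret by at most $\tilde O(N^{1/(2s+2)})$. An explicit symmetric matrix attains this exponent when $d\ge2$ and $T\ge256^sd^2N$. At radius $2\log_2N$, the factor is at most 5 for every matrix and horizon.

**CCS Concepts:** • Theory of computation → Regret bounds; Distributed algorithms

**Keywords:** Collaborative contextual bandits; locality; minimax lower bounds

## 1. INTRODUCTION

A recommender system sees little feedback from any one user, so it benefits from using one person's feedback to serve another. Wu et al. [20] formalized this with an additive model of social influence, in which a user's expected payoff is a weighted average of the judgements of the people who influence that user. Their algorithm, CoLin, solves one ridge regression for the whole population and has regret $\tilde O(dN\sqrt T)$.

However, one regression for everybody couples all the users. It maintains a $dN\times dN$ matrix, and a single corrupted or deleted record can change recommendations anywhere in the network. Wu et al. name decentralization along the graph as future work. It is not clear that this can be done cheaply. The linear relations that make collaboration useful can involve distant users, and they can be arbitrarily ill-conditioned.

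In this work, we find how regret depends on the distance that feedback may travel. An algorithm is *$r$-local* if each recommendation depends, directly or indirectly, only on feedback from one radius-$r$ ball containing the user. With $s=\lceil r/2\rceil$, a known influence matrix, Gaussian noise and a schedule fixed in advance, we prove three results.

- For a matrix of rank $k$, an explicit $r$-local algorithm has the regret bound of $\min\{N,2k^{1+1/s}\}$ independent users (Theorem 1).
- For every matrix, locality multiplies the minimax regret by $\tilde O(N^{1/(2s+2)})$, and by at most 5 once $r\ge2\log_2N$ (Theorem 2). This result makes no claim about running time.
- For $d\ge2$, both exponents are optimal at every fixed radius. The lower bound in terms of rank holds at all horizons (Theorem 3), and the lower bound on the ratio holds for $T\ge256^sd^2N$ (Corollary 1).

## 2. RELATED WORK

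Most work on related users assumes a central learner. GOB.Lin [10] regularizes with a graph Laplacian, and its guarantees have been sharpened [19] and extended to kernels [21]. Huang et al. [13] obtain optimal rates for users drawn around a common parameter. These results do not limit where an observation may be used.

Limited communication has been studied for agents with a common task, using $r$-hop neighborhoods [9] or partitions around centers [7]. Achddou et al. [1] treat different tasks under gradient feedback. Their agents talk only to neighbors, but information can be relayed without limit.

The closest work that we know is Coop-KernelUCB of Dubey and Pentland [11], which confines sharing to cliques of the $r$-th power of the graph. It allows delays and an arbitrary matrix of user similarities. Its regret bound scales as the rank $k$ of that matrix times the square root of a clique cover number. In the additive model, the graph and the similarities come from the same matrix. We use this to replace that product by $k^{1/2+1/(2s)}$, and we prove a matching lower bound.

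Several of our tools are known. The partition adapts ball growing from distributed computing [6, 17]. The exploration rule is a variant of the log-determinant barrier of Foster et al. [12]. Theorem 2(b) uses fat-shattering estimates [2], exponential weights [5, 8] and the hypercube lower bound [16, Ch. 24]. Lemma 3 extends the single-user lower bound on the sphere [18], and Eq (4) is an instance of the anchored decomposition of multivariate functions [15].

## 3. METHODOLOGY

We first define local algorithms. We then construct one and compare it with the best unrestricted algorithm. Throughout, $c$ and $C$ are positive universal constants, $r\ge1$, and $s=\lceil r/2\rceil$. Proofs not given in the text are in the Appendix.

### 3.1 Local Bandits in a Collaborative Setting

We use the model in Eq (2) of [20] with unit noise variance. User $j\in[N]$ has an unknown parameter $\theta_j\in\mathbb R^d$ with $\|\theta_j\|\le1$, and $\Theta=(\theta_1,\dots,\theta_N)$. The rows $w_u$ of the influence matrix $\mathbf W=(w_{uj})$ are probability vectors. The effective parameter of user $u$ is $\mu_u=\Theta w_u$.

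A *schedule* is a sequence of users $u_t$ and nonempty compact arm sets $\mathcal A_t$ in the unit ball. It is fixed in advance and revealed one trial at a time. The learner picks $x_t\in\mathcal A_t$ and observes $y_t=\langle\mu_{u_t},x_t\rangle+\epsilon_t$, with independent $\epsilon_t\sim N(0,1)$. Its regret is
$$\mathbf R(T)=\sum_{t=1}^T\max_{x\in\mathcal A_t}\langle\mu_{u_t},x-x_t\rangle.$$
The learner knows $\mathbf W$, $d$ and $T$.

The undirected graph $G$ joins $u$ and $j$ when $w_{uj}+w_{ju}>0$. Let $B_r(h)$ be its ball of radius $r$ around $h$. An algorithm can be run against arbitrary vectors $\mu_1,\dots,\mu_N$ in the unit ball, and we use this to express which feedback it depends on.

**Definition 1:** A possibly randomized algorithm is *$r$-local* if, for every schedule and trial $t$, there is a *host* $h$ with $u_t\in B_r(h)$ such that the distribution of $x_t$ depends on $(\mu_v)_{v\in[N]}$ only through $(\mu_v)_{v\in B_r(h)}$. Mixtures of such algorithms are also called $r$-local.

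One example splits the users into *shards*, each contained in a ball of radius $r$, and runs a separate learner in each shard. Our upper bounds have this form. The definition also allows overlapping balls and hosts that change between trials. It includes any protocol that uses $r$ rounds of neighbor-to-neighbor messages in total, at prescribed times. It excludes gossip that relays information indefinitely.

Let $R^*(\mathbf W)$ be the infimum over algorithms of the supremum of $\mathbb E\mathbf R(T)$ over schedules and $\Theta$. Let $R_r(\mathbf W)$ be the same quantity for $r$-local algorithms.

### 3.2 Sharded Collaborative Bandit Algorithm

Let $I(u)=\{j:w_{uj}>0\}$ be the *influencers* of $u$, and let $I(S)=\bigcup_{u\in S}I(u)$. Two sets $S,S'$ are *separated* if $I(S)\cap I(S')=\emptyset$. A *hitting set* is a set that meets every $I(u)$.

Separated sets pose unrelated learning problems, so even a central learner pays for each of them. Accordingly, we call a set function $f$ a *cost* if it is monotone, $f(\emptyset)=0$, and $f(S\cup S')\ge f(S)+f(S')$ for separated $S,S'$.

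**Lemma 1:** *Let $f$ be a cost, $J$ a hitting set, and $L\ge1$ a number with $L^s\ge f([N])$. The users can be partitioned into shards, each contained in a ball of radius $2s-1\le r$, such that*
$$\sum_Sf(S)\le L\big(|J|+f([N])\big).$$

The rank $k_S$ of $\{w_u:u\in S\}$ is a cost. If $\mathbf W$ has rank $k$, the indices of a column basis form a hitting set, because a row that vanishes on them vanishes everywhere. Taking $L=k^{1/s}$ and using $k_S\le|S|$, we obtain
$$K:=\sum_Sk_S\le\min\{N,\,2k^{1+1/s}\}.\tag{1}$$

For a distribution $p$ on a set of vectors, write $\bar x_p=\mathbb E_px$ and $Q_p=\mathbb E_pxx^\top$. Inverses and determinants are taken on the span of the set. By the Kiefer–Wolfowitz theorem [14], a compact set whose span has dimension $n$ carries an *optimal design* $\pi$, for which $x^\top Q_\pi^{-1}x\le n$ at every point of the set.

In shard $S$, let $\pi$ be an optimal design on $\{w_u:u\in S\}$. Identify the span of these vectors with $\mathbb R^{k_S}$, and set $v_u=(k_SQ_\pi)^{-1/2}w_u$ and $\Theta_S=\Theta(k_SQ_\pi)^{1/2}$. Then
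$$\mu_u=\Theta_Sv_u,\qquad\|v_u\|\le1,\qquad\|\Theta_S\|_F^2=k_S\,\mathbb E_\pi\|\mu_u\|^2\le k_S.\tag{2}$$
Algorithm 1 runs the ridge regression of CoLin in these coordinates. Each trial needs one rank-one update inside one shard and one concave maximization.

---
**Algorithm 1** Sharded CoLin

**Inputs:** $\mathbf W$, $r$, $T$

**Initialize:** form the shards of Eq (1); $\eta\leftarrow\sqrt{T/(K\ln 3T)}$; in each shard, $\mathbf A_S\leftarrow\mathbf I_{dk_S}$ and $\mathbf b_S\leftarrow0$

**for** $t=1$ to $T$ **do**

1. Receive $u_t$ and $\mathcal A_t$, and let $S$ be the shard of $u_t$.
2. Set $vec(\hat\Theta_S)\leftarrow\mathbf A_S^{-1}\mathbf b_S$ and $\hat\mu_t\leftarrow\hat\Theta_Sv_{u_t}$.
3. Let $p_t$ maximize $\eta\langle\hat\mu_t,\bar x_p\rangle+\ln\det Q_p$ over distributions $p$ on $\mathcal A_t$.
4. Play $x_t\sim p_t$, observe $y_t$, and set $\phi_t\leftarrow vec(x_tv_{u_t}^\top)$.
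5. Set $\mathbf A_S\leftarrow\mathbf A_S+\phi_t\phi_t^\top$ and $\mathbf b_S\leftarrow\mathbf b_S+y_t\phi_t$.

**end for**

---

### 3.3 Regret Analysis

We first show that the regret bound depends on the partition only through its total rank.

**Lemma 2:** *Run with any partition and $K=\sum_Sk_S$, Algorithm 1 satisfies $\mathbb E\mathbf R(T)\le4d\sqrt{KT\ln 3T}$.*

Combining Lemma 2 with Eq (1) gives our first theorem.

**Theorem 1:** *If $\mathbf W$ has rank $k$, then Algorithm 1 is $r$-local and*
$$\mathbb E\mathbf R(T)\le4d\sqrt{\min\{N,2k^{1+1/s}\}\,T\ln 3T}.$$

For the identity matrix, this is the independent rate $\tilde O(d\sqrt{NT})$. For the uniform matrix, it is the single-user rate $\tilde O(d\sqrt T)$, already at $r=1$.

Rank can greatly overstate the difficulty of an ill-conditioned matrix. The next theorem therefore compares directly with the minimax regret of the given matrix.

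**Theorem 2:** *For every $\mathbf W$, $d$ and $T$:*

*(a) $R_r(\mathbf W)\le(1+2N^{1/s})R^*(\mathbf W)$. In particular, $R_r(\mathbf W)\le5R^*(\mathbf W)$ if $r\ge2\log_2N$.*

*(b) $R_r(\mathbf W)\le C\ln^{3/2}(3NdT)\,N^{1/(2s+2)}\,R^*(\mathbf W)$.*

The radius in (a) depends on neither the horizon nor the spectrum of $\mathbf W$. Its proof uses only that a user's payoffs are determined by the parameters of that user's influencers, so it also holds with any link function.

## 4. LOWER BOUNDS

We now show that the exponents in Theorems 1 and 2(b) are optimal among all local algorithms, whether or not they use shards.

### 4.1 Isolated Users

Feedback from a ball does not help a user whose parameter can change while the rest of the ball stays fixed. The next lemma makes this hold for many users simultaneously.

**Lemma 3:** *Let $d\ge2$ and let $G$ be any graph. Let $U$ be a nonempty set of users, each with a probability vector $\omega_u\in\mathbb R^M$. Suppose that for every $h$ and every $u\in U\cap B_r(h)$ there is $z\in\mathbb R^M$ with*
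$$\|z\|_1\le\kappa,\qquad\langle\omega_v,z\rangle=\mathbb 1[v=u]\quad\text{for all }v\in U\cap B_r(h).$$
*Serve $U$ in round-robin order, with the unit ball as the arm set. For every $r$-local algorithm there are $g_1,\dots,g_M$ in the unit ball of $\mathbb R^d$ such that, when $\mu_u=\sum_i\omega_{ui}g_i$ for $u\in U$,*
$$\mathbb E\mathbf R(T)\ge c\min\{T/\kappa^2,\ d\sqrt{|U|T}\}.$$

### 4.2 A Graph with Low Rank and No Local Redundancy

We need about $k^{1+1/s}$ users of total rank $k$, with no linear relation inside any ball. If each user averaged two influencers, users would be edges and relations would come from cycles. That leads to Erdős's girth conjecture, as it does for graph spanners [3]. We avoid the conjecture by using $s+1$ groups of influencers per user.

Let $m=s+1$ and let $D$ be a positive multiple of $m$. The graph $G_{m,D}$ has one user for each *point* of $[D]^m$. It also has $D/m$ users for each of the $mD^s$ axis-parallel *lines*, and each line user is adjacent to the $D$ points of its line.

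This is a $D$-regular bipartite graph on $2D^{s+1}$ users. Let $\mathbf W$ be its adjacency matrix divided by $D$. It is symmetric and doubly stochastic, with zero self-weights. Users of the same line have the same neighbors, so its rank is at most $2mD^s$.

For $s=1$, the points form a grid, and the relations among them are generated by the four corners of a rectangle. The points in a ball of radius two lie in one row and one column, so they contain no rectangle. We now verify the hypothesis of Lemma 3 for every $s$, taking $U$ to be the set of points.

*Parameters.* Take one vector $g_{A,y}$ in the unit ball for every proper subset $A\subsetneq[m]$ and every $y\in[D]^A$. Give all points the parameter $\theta=0$. Give the users of the line through $u$ in direction $a$ the parameter
$$\theta=\frac1{2^m-1}\sum_{A\subseteq[m]\setminus\{a\}}\frac m{m-|A|}\,g_{A,u_A}.$$
This does not depend on $u_a$. Each $A$ omits $m-|A|$ directions, so averaging over $a$ gives
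$$\mu_u=\frac1{2^m-1}\sum_{A\subsetneq[m]}g_{A,u_A}.\tag{3}$$
Eq (3) defines the probability vector $\omega_u$. The sum of the coefficients of $\theta$ is the same for every $a$, and its average over $a$ is 1. Hence $\|\theta\|\le1$.

*Balls.* For every host $h$ there is a point $o$ such that each point in $B_r(h)$ agrees with $o$ in some coordinate. If $h$ is a point, take $o=h$, since $2s$ hops change at most $m-1$ coordinates. If $h$ is a line user, take any $o$ on its line. The points of the ball are then within $2s-1$ hops, which change at most $s-1$ of the $s$ coordinates fixed by the line.

*Isolation.* For a point $u\in B_r(h)$, define
$$\psi(v)=\prod_{a=1}^m\mathbb 1[v_a=u_a]-\prod_{a=1}^m\big(\mathbb 1[v_a=u_a]-\mathbb 1[o_a=u_a]\big).\tag{4}$$
The second product vanishes whenever $v$ agrees with $o$ in some coordinate. Thus $\psi(v)=\mathbb 1[v=u]$ on the points of $B_r(h)$.

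When we expand Eq (4), the term of order $m$ cancels. What remains is $\psi(v)=\sum_{A\subsetneq[m]}c_A\mathbb 1[v_A=u_A]$, with $c_A\in\{0,\pm1\}$. Set $z_{A,u_A}=(2^m-1)c_A$, and set all other entries of $z$ to zero. Then $\langle\omega_v,z\rangle=\psi(v)$, so Lemma 3 applies with $|U|=D^{s+1}$ and $\kappa=4^{s+1}$.

### 4.3 Results & Analysis

Disjoint copies of this graph give a lower bound for all sizes and ranks.

**Theorem 3:** *For all $r\ge1$ and $1\le k\le N$, there is a symmetric, doubly stochastic $N\times N$ matrix $\mathbf W$ of rank at most $k$ such that, for all $d\ge2$ and $T\ge1$,*
$$R_r(\mathbf W)\ge c\min\Big\{16^{-s}T,\ d\sqrt{T\min\{N,k^{1+1/s}\}/s}\Big\}.$$

Regret never exceeds $2T$. For fixed $r$, Theorems 1 and 3 therefore agree within a factor $O(\sqrt{\ln 3T})$, uniformly in $N$, $k$, $T$ and $d\ge2$.

**Corollary 1:** *If $d\ge2$ and $T\ge256^sd^2N$, then*
$$\frac{c\,N^{1/(2s+2)}}{\sqrt{s\ln 3T}}\le\sup_{\mathbf W}\frac{R_r(\mathbf W)}{R^*(\mathbf W)}\le C\ln^{3/2}(3NdT)\,N^{1/(2s+2)}.$$

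The upper bound is Theorem 2(b). For the lower bound, take $k=\lceil N^{s/(s+1)}\rceil$ in Theorem 3, which gives $R_r\ge cd\sqrt{NT/s}$. Lemma 2 with a single shard gives $R^*\le4d\sqrt{kT\ln 3T}$.

**Table 1: Worst-case effect of the radius at long horizons, omitting logarithmic factors.**

| Radius $r$ | 1, 2 | 3, 4 | 5, 6 | $\ge2\log_2N$ |
|---|---|---|---|---|
| Equivalent number of independent users (capped at $N$) | $k^2$ | $k^{3/2}$ | $k^{4/3}$ | $k$ |
| $R_r/R^*$ | $N^{1/4}$ | $N^{1/6}$ | $N^{1/8}$ | at most 5 |

The smoothness assumption of GOB.Lin [10] behaves differently. Take a path on which all users have the same parameter, so that the Laplacian penalty is zero. Pooling all feedback gives regret $\tilde O(d\sqrt T)$. Now serve only users spaced $2r+1$ apart. Lemma 3 with $M=\kappa=1$ shows that every $r$-local algorithm has worst-case regret $\Omega(\min\{T,d\sqrt{NT/r}\})$. Exploiting smoothness can thus require a nearly linear radius, whereas a logarithmic radius always suffices for additive influence.

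## 5. CONCLUSIONS

We determined how much regret a collaborative bandit loses when feedback is confined to a ball. At radius $r$, a network of rank $k$ behaves at worst like $\min\{N,k^{1+1/\lceil r/2\rceil}\}$ independent users. Disjoint shards attain this exponent, and for $d\ge2$ no local algorithm improves it.

Two questions remain. First, suppose each user must be their own host. Theorem 3 still applies, and for $r\ge2$ Theorem 1 applies with $\lfloor r/2\rfloor$ in place of $r$. The bounds agree at $r=2$, but we have not determined the exponent for general $r$. Second, we do not know whether the guarantees of Theorem 2 can be attained in polynomial time.

## APPENDIX

### Proof of Lemma 1:

Let $U$ be the set of unassigned users, initially $[N]$. Process each $j\in J$ in turn. Define $S_0=\emptyset$, $S_1=\{u\in U:j\in I(u)\}$, and
$$S_{i+1}=\{u\in U:I(u)\cap I(S_i)\ne\emptyset\}\qquad(i\ge1).$$
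These sets are nested, and $S_i\subseteq B_{2i-1}(j)$ for $i\ge1$. Some $i\in[s]$ satisfies
$$f(S_i)\le L\max\{1,f(S_{i-1})\},$$
since otherwise $f(S_s)>L^s\ge f([N])$. Make $S_i$ a shard, call $S_{i-1}$ its *core*, and remove $S_i$ from $U$.

Every user is eventually assigned, because $J$ is a hitting set. Each core is separated from all users who remain after its shard is removed. The cores are therefore pairwise separated, and their costs sum to at most $f([N])$. Summing the displayed inequality over $J$ proves the lemma. □

### Proof of Lemma 2:

*Estimation.* In shard $S$, let $\xi=\mathbf A_S^{-1}\mathbf b_S-vec(\Theta_S)$ and $V=\xi^\top\mathbf A_S\xi$. By Eq (2), initially $V\le k_S$. Before the update at a trial of this shard, put
$$e_t=\phi_t^\top\xi=\langle\hat\mu_t-\mu_{u_t},x_t\rangle,\qquad q_t=\phi_t^\top\mathbf A_S^{-1}\phi_t\le1.$$
The update adds $\epsilon_t\phi_t$ to $\mathbf A_S\xi$. By the Sherman–Morrison formula, the expected change of $V$, given $x_t$ and the past, is $(q_t-e_t^2)/(1+q_t)$.

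We have $q_t/(1+q_t)\le\ln(1+q_t)$. These logarithms sum to the final value of $\ln\det\mathbf A_S$, which is at most $dk_S\ln(1+T)$. Since $V\ge0$, summing over shards gives
$$\mathbb E\sum_{t=1}^Te_t^2\le2K+2dK\ln(1+T)\le4dK\ln 3T.$$

*Exploration.* Write $Q=Q_{p_t}$ and $\bar x=\bar x_{p_t}$, and let $x^*$ be an optimal arm. The derivative of the objective in step 3 toward the point mass at $x^*$ is nonpositive, so
$$\eta\langle\hat\mu_t,x^*-\bar x\rangle+\|x^*\|_{Q^{-1}}^2\le d.$$
For $\zeta=\mu_{u_t}-\hat\mu_t$, the Cauchy–Schwarz and AM–GM inequalities give
$$\langle\zeta,x^*\rangle\le\tfrac\eta4\|\zeta\|_Q^2+\tfrac1\eta\|x^*\|_{Q^{-1}}^2,\qquad|\langle\zeta,\bar x\rangle|\le\|\zeta\|_Q\le\tfrac\eta4\|\zeta\|_Q^2+\tfrac1\eta.$$
Hence $\langle\mu_{u_t},x^*-\bar x\rangle\le(d+1)/\eta+\frac\eta2\|\zeta\|_Q^2$. The quantity $\|\zeta\|_Q^2$ is the conditional mean of $e_t^2$. Therefore $\mathbb E\mathbf R(T)\le2dT/\eta+2\eta dK\ln 3T$, and the choice of $\eta$ finishes the proof. □

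### Proof of Theorem 2(a):

Fix $R>R^*(\mathbf W)$. The *score* of an algorithm on a schedule of length $t$ is its expected regret minus $Rt/T$. Let $\varphi(S)$ be the infimum over algorithms of the supremum of the score. The supremum ranges over $\Theta$ and over schedules with users in $S$, of any finite length $t\ge0$ unknown to the algorithm.

The function $\varphi$ is monotone and $\varphi(\emptyset)=0$. Take an algorithm with regret at most $R$ and restart it every $T$ trials. Its regret is at most $\lceil t/T\rceil R$, so $\varphi([N])\le R$.

Let $S,S'$ be separated. Fix $\delta>0$ and an algorithm for $S\cup S'$. Some $\Theta$ and some schedule on $S$ give it a score of at least $\varphi(S)-\delta$. Simulating this run and then continuing defines a randomized algorithm for $S'$. Some $\Theta'$ and some schedule on $S'$ give that algorithm a score of at least $\varphi(S')-\delta$.

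Concatenate the two schedules, and use $\Theta$ on $I(S)$ and $\Theta'$ elsewhere. By separation, both phases have the distributions just considered, so their scores add. Thus $\varphi$ is a cost.

Apply Lemma 1 with $f=N\varphi/R$, $J=[N]$ and $L=N^{1/s}$. It gives $\sum_S\varphi(S)\le2N^{1/s}R$. In each shard, run an algorithm whose score is at most $\varphi(S)+\delta$. The total regret is at most $R+2N^{1/s}R+N\delta$. Let $\delta\to0$ and $R\to R^*(\mathbf W)$. □

### Proof of Theorem 2(b):

Write $R^*=R^*(\mathbf W)$ and $\ell=\ln(3NdT)$. Let $\mathcal K$ be the class of functions $u\mapsto\langle w_u,z\rangle$ with $z\in[-1,1]^N$. For $0<\gamma\le1$, let $f_\gamma(S)$ be the largest size of a set $U\subseteq S$ such that $\mathcal K|_U\supseteq[-\gamma,\gamma]^U$. This is a cost, and $1\le f_\gamma(S)\le|S|$ for nonempty $S$.

*Step 1: a lower bound on $R^*$.* We claim that
$$R^*\ge\tfrac18\min\Big\{\gamma T,\ d\sqrt{f_\gamma([N])\,T}\Big\}.\tag{5}$$
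Take $\nu=\min\{f_\gamma([N]),T\}$ users from a largest such set $U$. Serve each $n=\lfloor T/\nu\rfloor$ times with arm set $\{\pm d^{-1/2}\}^d$, and use the arm set $\{0\}$ in the remaining trials.

Let $\Delta=\min\{\gamma,\frac d2\sqrt{\nu/T}\}$. Draw the effective parameters of these users independently and uniformly from $\{\pm\Delta d^{-1/2}\}^d$. Each outcome is realized by some $\Theta$ with entries in $[-d^{-1/2},d^{-1/2}]$.

Flipping one sign changes the law of the history by Kullback–Leibler divergence $2n\Delta^2/d^2\le1/2$. By Pinsker's inequality, each coordinate of each arm has the wrong sign with probability at least $1/4$. A wrong sign costs $2\Delta/d$. The expected regret is thus at least $\nu n\Delta/2\ge T\Delta/4$, which implies Eq (5).

In particular, $R^*\ge1/8$. Now set $\gamma=9R^*/T\ge1/T$. If $\gamma>1/2$, then $R_r\le2T\le36R^*$ and we are done. Otherwise, put $F=f_\gamma([N])$. Since $\gamma T/8>R^*$, Eq (5) gives
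$$d\sqrt{FT}\le8R^*.\tag{6}$$

*Step 2: shards.* We show that for every nonempty set of users, some $j$ influences more than a fraction $1/(8F)$ of the set. Suppose not, and draw $2F+1$ users from it independently and uniformly. The expected weight that one draw puts on influencers of the other draws is at most $1/4$.

By Markov's inequality, some outcome has $F+1$ draws that each put weight at least $1/2$ on influencers of no other draw. These draws are distinct users. Choosing $z$ freely on their private influencers, and zero elsewhere, gives $f_{1/2}([N])>F$. This contradicts $\gamma\le1/2$.

Greedy selection therefore gives a hitting set of size at most $8F\ln N+1$. Lemma 1 with $L=F^{1/s}$ gives shards with
$$K':=\sum_Sf_\gamma(S)\le\min\{N,10\ell F^{1+1/s}\}\le10\ell FN^{1/(s+1)}.\tag{7}$$
The last step uses $\min\{N/F,F^{1/s}\}\le(N/F)^{1/(s+1)}(F^{1/s})^{s/(s+1)}$.

*Step 3: a cover for each shard.* A set $U$ is *$\gamma$-shattered* by a class if there are levels $a_u$ such that, for every $\sigma\in\{\pm1\}^U$, some member $\psi_\sigma$ has $\sigma_u(\psi_\sigma(u)-a_u)\ge\gamma$ on $U$. We use the following result ([2]; [4, Theorem 12.8]). If a class of $[-1,1]$-valued functions on $n$ points $\gamma$-shatters no set larger than $\nu\ge1$, then it has a sup-norm cover of radius $4\gamma$ and log-size at most $C\nu\ln^2(2n/\gamma)$.

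Suppose $\mathcal K$ $\gamma$-shatters $U$. The members $(\psi_\sigma-\psi_{-\sigma})/2$ show that the support function of $\mathcal K|_U$ is at least $\gamma\|\cdot\|_1$. By convexity, $\mathcal K|_U$ contains $[-\gamma,\gamma]^U$. Hence $\mathcal K|_S$ has a $4\gamma$-cover of log-size at most $C\ell^2f_\gamma(S)$.

Let $\beta=\sqrt{2\ln(4Nd)}$ and $\varepsilon=8\beta\gamma$. Give the tuples $(\Theta w_u)_{u\in S}$ the distance $\max_u\|\mu_u-\mu'_u\|$. Let $\mathcal C_S$ be a maximal family of tuples with pairwise distances greater than $\varepsilon$. It is an $\varepsilon$-cover. Choose one $\Theta$ for each member.

For a uniformly random orthogonal matrix $O$, each entry of $O\Theta$ exceeds $\beta/\sqrt d$ in absolute value with probability at most $2e^{-\beta^2/2}=1/(2Nd)$. So for some $O$, at least half the members have no such entry. For those members, each coordinate of $u\mapsto(\sqrt d/\beta)O\Theta w_u$ lies in $\mathcal K|_S$.

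Round each of these $d$ functions to the $4\gamma$-cover. Two members with the same roundings are within distance $\varepsilon$, so they are equal. Thus
$$\ln|\mathcal C_S|\le Cd\ell^2f_\gamma(S).$$

*Step 4: learning in a shard.* Each $\chi\in\mathcal C_S$ is an expert that recommends an arm $x_t^\chi$ maximizing $\langle\chi_{u_t},x\rangle$. Some expert loses at most $2\varepsilon$ per trial.

Let $\eta\le1/(2d)$. With probability $\eta d$, draw $x_t$ from an optimal design on $\mathcal A_t$. Otherwise, follow an expert drawn from $q_t(\chi)\propto\exp(\eta\sum_{\tau<t}\hat y_\tau^\chi)$. The sum runs over the trials of the shard, $\hat y_t^\chi=(x_t^\chi)^\top Q_t^{-1}x_ty_t$, and $Q_t$ is the conditional second moment of $x_t$.

The estimate $\hat y_t^\chi$ is unbiased for $\langle\mu_{u_t},x_t^\chi\rangle$. The design ensures $x^\top Q_t^{-1}x\le1/\eta$ on $\mathcal A_t$, so $|\eta\hat y_t^\chi|\le|y_t|$. We also have $\mathbb E[y_t^2e^{|y_t|}\mid x_t]\le C$ and, conditionally on the past,
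$$\sum_\chi q_t(\chi)\,\mathbb E\big((x_t^\chi)^\top Q_t^{-1}x_t\big)^2=\sum_\chi q_t(\chi)\|x_t^\chi\|^2_{Q_t^{-1}}\le\frac d{1-\eta d}\le2d.$$
Consider the potential $\ln\sum_\chi\exp(\eta\sum_\tau\hat y_\tau^\chi)$. Since $e^a\le1+a+a^2e^{|a|}$, its conditional expected increase at trial $t$ is at most
$$\eta\sum_\chi q_t(\chi)\langle\mu_{u_t},x_t^\chi\rangle+C\eta^2d.$$
The potential starts at $\ln|\mathcal C_S|$ and ends at or above $\eta\sum_\tau\hat y_\tau^\chi$ for every $\chi$. Sampling from the design costs at most $2\eta d$ per trial. Summing over shards gives
$$R_r\le2\varepsilon T+Cd\ell^2K'/\eta+C\eta dT.$$
Take $\eta=\ell\sqrt{K'/T}$ if this is at most $1/(2d)$. Otherwise use $R_r\le2T\le4d\ell\sqrt{K'T}$. In both cases $R_r\le144\beta R^*+Cd\ell\sqrt{K'T}$, and Eqs (6) and (7) complete the proof. □

### Proof of Lemma 3:

We bound the average regret under one prior, which also handles mixtures of algorithms. Users outside $U$ are never served, so we may set their effective parameters to zero. Note that $\kappa\ge1$.

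*The prior.* Let $p=\lfloor d/2\rfloor$ and $\alpha=1/\sqrt{8p}$. Draw the first $2p$ coordinates of all the $g_i$ independently and uniformly from $[\alpha,2\alpha]$, and set any remaining coordinate to zero. Thus $g=(g_i)_i$ is uniform on a cube, $\|g_i\|\le1$, and $\frac12\le\|\mu_u\|\le1$ for $u\in U$.

Fix a user $u$ who is served $n\ge1$ times. The optimal arm is $x^*=\mu_u/\|\mu_u\|$, and an arm $x$ has regret
$$\|\mu_u\|\big(1-\langle x^*,x\rangle\big)\ge\tfrac14\|x-x^*\|^2.\tag{8}$$
Pair the first $2p$ coordinates into $p$ planes, and let $\Pi$ project onto one of them. Then $\|\Pi\mu_u\|\in[\frac1{2\sqrt p},\frac1{\sqrt p}]$ and $\|\Pi x^*\|\in[\frac1{2\sqrt p},\frac2{\sqrt p}]$. For each trial $t$ of $u$, define
$$\Lambda_t(g)=\mathbb E_g\|\Pi(x_t-x^*)\|^2,\qquad\Lambda(g)=\sum_{t:\,u_t=u}\Lambda_t(g).$$
Set
$$\rho=\min\Big\{\frac1{24\kappa},\ \frac{\sqrt p}{2n^{1/4}}\Big\},\qquad\delta=\frac{2\rho}{\sqrt p},$$
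so that $n\delta^4\le1$. We will prove that the prior mean satisfies
$$\mathbb E\Lambda\ge n\delta^2/512.\tag{9}$$
This is immediate if $\Lambda(g)>n\delta^2/4$ with probability at least $1/4$, so assume otherwise.

*A volume-preserving perturbation.* Let $O$ rotate the chosen plane and fix its orthogonal complement, with $\|Oy-y\|=\rho\|\Pi y\|$ for all $y$. Fix a trial $t$ of $u$, its host $h$, and the vector $z$ from the hypothesis. Define
$$g_i'=g_i+z_i(O\mu_u-\mu_u).$$
This replaces $\mu_u$ by $O\mu_u$ and leaves every other effective parameter in $B_r(h)$ unchanged.

The map $g\mapsto g'$ is linear. It is the identity on the subspace $\{g:\mu_u=0\}$, and it acts as $O$ on the complementary subspace $\{(z_iy)_i:y\in\mathbb R^{2p}\}$. It therefore preserves volume.

It moves two coordinates of each $g_i$, each by at most $|z_i|\rho/\sqrt p=\sqrt8\,\alpha\rho|z_i|$. By a union bound, $g'$ leaves the cube with probability at most $4\sqrt8\,\rho\kappa\le1/2$. Hence the set
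$$\mathcal G=\{g:\ g'\text{ lies in the cube and }\Lambda(g)\le n\delta^2/4\}$$
has probability at least $1/4$.

*Indistinguishability.* Fix $g\in\mathcal G$ and put $e=x^*-Ox^*$. This vector lies in the chosen plane, with $\delta/4\le\|e\|\le\delta$ and $\langle e,x^*\rangle=\|e\|^2/2$.

Consider the hybrid environment that agrees with the environment of $g$, except that user $u$ has parameter $O\mu_u$. It agrees with the environment of $g'$ on $B_r(h)$. By locality, $x_t$ has the same law under the hybrid as under $g'$.

The hybrid differs from $g$ only in the payoffs of $u$. The Kullback–Leibler divergence of the history under $g$ from the history under the hybrid is therefore at most
$$\frac12\,\mathbb E_g\sum_{\tau:\,u_\tau=u}\langle e,x_\tau\rangle^2\le\delta^2\Lambda(g)+\frac{n\delta^4}4\le\frac12.$$
By Pinsker's inequality, the laws of $x_t$ under $g$ and $g'$ are within total variation $1/2$. Every $x$ satisfies
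$$\|\Pi(x-x^*)\|^2+\|\Pi(x-Ox^*)\|^2\ge\|e\|^2/2\ge\delta^2/32.$$
The optimal arm under $g'$ is $Ox^*$, so $\Lambda_t(g)+\Lambda_t(g')\ge\delta^2/64$. Integrating over $\mathcal G$ and using preservation of volume gives $2\mathbb E\Lambda_t\ge\delta^2/256$. Summing over the trials of $u$ proves Eq (9).

*Conclusion.* Sum Eq (9) over the $p\ge d/3$ planes and apply Eq (8). The average regret of user $u$ is at least
$$n\rho^2/512\ge c\,n\min\{\kappa^{-2},d/\sqrt n\}.$$
Under round-robin service, $n\le2\max\{1,T/|U|\}$. Since $d\ge\kappa^{-2}$, summing over users proves the lemma. □

### Proof of Theorem 3:

Let $m=s+1$ and $X=\min\{N/k,k^{1/s}\}$, so that $kX=\min\{N,k^{1+1/s}\}$. It suffices to apply Lemma 3 with $|U|\ge kX/(128m)$ and $\kappa\le4^m$.

If $X<8m$, let $\mathbf W$ be block diagonal with $k$ uniform blocks. Give all users of block $i$ the parameter $g_i$, and let $U$ contain one user from each block. Lemma 3 applies with $\kappa=1$ and $|U|=k\ge kX/(8m)$.

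If $X\ge8m$, let $D$ be the largest multiple of $m$ that is at most $X/8$. Then $D\ge X/16$. The matrix of $G_{m,D}$ has rank at most
$$k_0=2mD^s\le2m8^{-s}k\le k/2.$$
Take $q=\lfloor k/(2k_0)\rfloor\ge k/(4k_0)$ disjoint copies of this graph. They contain $qk_0D/m\le kD/(2m)<N$ users. Put the remaining users in one uniform block. The resulting matrix is symmetric and doubly stochastic, and its rank is at most $k/2+1\le k$.

Let $U$ consist of the points of all the copies, so that
$$|U|=\frac{qk_0D}{2m}\ge\frac{kD}{8m}\ge\frac{kX}{128m}.$$
Use separate vectors $g_{A,y}$ in each copy. Every ball that meets $U$ lies in a single copy, so Section 4.2 verifies the hypothesis of Lemma 3 with $\kappa=4^m$. It also shows that the resulting effective parameters come from a valid $\Theta$. □
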